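# Optimal Weights for $k$-Row Cut Generating Functions and Their Gain over Gomory Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cut generating functions turn several rows of a simplex tableau into one cutting plane for an integer program. Cheng and Basu introduced a family of such functions with one weight per row, and bounded the number of samples needed to learn the weights. We ask which weights are best for a given tableau, and how much the resulting cut gains over Gomory Mixed-Integer (GMI) cuts. For any number $k$ of rows, the weights that most improve the bound on the tableau cone can be found by linear programming, while the smallest tree size is NP-hard to approximate. The worst-case advantage over the $k$ GMI cuts of the same rows is a factor of exactly $1+(k-1)/(kf_{\min})$, where $f_{\min}$ is the smallest fractional part of the right-hand side. Every cut in the family can be derived with polynomially many split cuts, even for unbounded $k$. On random tableaux, the gain of the best cut has the same distribution as that of all $k$ GMI cuts together. It is stochastically at most $e$ times that of the best single GMI cut, and $e$ is optimal. On random knapsack problems the ratio tends to $2.629\ldots$

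## 1 Introduction

Branch-and-cut solvers for integer programming rely heavily on GMI cuts, each of which comes from a single row of a simplex tableau [Conforti et al., 2014]. Cut generating functions can combine many rows. They offer a continuum of cuts, and choosing among these has been a persistent obstacle to their use.

One response is to learn the choice from sample instances [Balcan et al., 2022]. Cheng and Basu [2024] do this for a family of $k$-row functions $\pi_{f,\mu}$, a subclass of those of Basu and Sankaranarayanan [2019]. The parameter $\mu$ is a probability vector on the rows, and the unit vectors give the GMI cuts. The experiments in both papers draw candidate weights at random.

In this paper we ask what the *best* member of this family is worth, measured against GMI cuts. Our starting point is that, although $\pi_{f,\mu}(r)$ is defined by a minimization over $\mathbb Z^k$, the condition $\pi_{f,\mu}(r)\le t$ is a single linear inequality in $\mu$ (Proposition 3.1). The results go beyond earlier work in three ways.

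1. Basu et al. [2011c] compute strongest intersection cuts in polynomial time when the number of rows is fixed and the nonbasic variables are continuous. Theorem 3.2 optimizes over the present family with integer nonbasic variables and arbitrarily many rows, and it selects the rows as well. Theorem 3.3 shows that this cannot be done for tree size unless P = NP. See Sharma [2026] for related work on the computational complexity of data-driven configuration.

2. Basu et al. [2011a] show that split cuts approximate two-row cuts from type 1 triangles within a factor of 2. Theorem 4.1 gives the exact factor against the GMI cuts for every $k$, $f$ and $\mu$. Polynomial-length derivations by split cuts are known for mixing inequalities [Dash and Günlük, 2009], and for cuts from planar lattice-free sets or in fixed dimension [Bhardwaj and Narayanan, 2026a]. Bounds on split rank [Bhardwaj and Narayanan, 2026b] count rounds, each of which may contain exponentially many cuts. Theorem 4.2 bounds the number of individual cuts by a polynomial, with $k$ part of the input.

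3. The probabilistic comparisons of Del Pia et al. [2010] and Basu et al. [2011b] concern two rows. Basu et al. [2017] evaluate a fixed function under the uniform measure on the torus. Theorems 5.1 and 5.2 give sharp constants for any number of rows when the function is chosen after the instance is seen.

Section 2 fixes notation. Section 3 treats the choice of weights, and Sections 4 and 5 contain the worst-case and random comparisons. Proofs are in the appendices.

## 2 Formal setup

We write $[x]=x-\lfloor x\rfloor$, applied coordinatewise, and $\Delta_k=\{\mu\in\mathbb R^k_+:\sum_i\mu_i=1\}$. Superscripts index vectors and subscripts index coordinates. The unit vectors are $e^i$, and $\mathbf 1$ is the all-ones vector.

### 2.1 Cutting plane background

Consider an integer program with constraints $Ax\le b$, $x\in\mathbb Z^n_+$, where $A$ and $b$ are integral. Take $k$ rows of an optimal tableau with fractional right-hand sides. After the integer parts are absorbed into the basic variables, they read

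$$z+\sum_{j=1}^n r^jy_j=f,\qquad z\in\mathbb Z^k,\quad y\in\mathbb Z^n_+, \tag{1}$$

with $f\in(0,1)^k$. We assume that each row has a nonintegral coefficient, since otherwise (1) is trivially infeasible. Put $\bar f=\mathbf 1-f$ and $f_{\min}=\min_if_i$. For $\mu\in\Delta_k$, the function of Cheng and Basu is

$$\pi_{f,\mu}(r)=\min_{d\in\mathbb Z^k}\psi_{f,\mu}(r+d),\qquad 
\psi_{f,\mu}(r)=\max\Big\{\frac{\langle\mu,r\rangle}{\langle\mu,f\rangle},-\frac{r_1}{\bar f_1},\dots,-\frac{r_k}{\bar f_k}\Big\}.$$

It is subadditive and periodic with $\pi_{f,\mu}(f)=1$, so every solution of (1) satisfies

$$\sum_{j}\pi_{f,\mu}(r^j)\,y_j\ge1. \tag{2}$$

Rows of weight zero do not affect this cut. The choice $\mu=e^i$ gives the GMI cut of row $i$, whose coefficients are $\mathsf{GMI}_{f_i}(r_i)=\min\{[r_i]/f_i,\,(1-[r_i])/\bar f_i\}$.

A *split cut* for a polyhedron $P$ is an inequality valid on both $P\cap\{\ell\le0\}$ and $P\cap\{\ell\ge1\}$, where $\ell$ is an affine function with integer coefficients. Split cuts are equivalent to GMI cuts from linear combinations of constraints [Conforti et al., 2014, Chapter 5].

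### 2.2 The gain of a cut

Let $c_1,\dots,c_n>0$ be the reduced costs. The *gain* of a set of cuts is

$$\min\{\langle c,y\rangle:\ y\ge0,\ y\text{ satisfies the cuts}\}.$$

This is the bound improvement on the cone of the optimal basis. The linear programming (LP) bound of the full problem improves by at least this amount, with equality if a minimizer is LP feasible. The gain of (2) is $g(\mu)=\min_jc_j/\pi_{f,\mu}(r^j)$. We compare four gains.

| | best single cut | all cuts together |
|---|---|---|
| the $k$ GMI cuts | $g_{\rm one}$ | $g_{\rm round}$ |
| the cuts (2), $\mu\in\Delta_k$ | $g^*$ | $g_{\rm all}$ |

## 3 Selecting the weights

### 3.1 Level sets and evaluation

**Proposition 3.1.** The minimum defining $\pi_{f,\mu}(r)$ is attained and lies in $[0,1]$. For every $t$,

$$\pi_{f,\mu}(r)\le t\iff\sum_{i=1}^k\mu_i\,[r_i+t\bar f_i]\le t. \tag{3}$$

Moreover, order the rows so that the numbers $b_i=(1-[r_i])/\bar f_i$ are nondecreasing, and put $b_0=0$. Then

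$$\pi_{f,\mu}(r)=\min_{0\le l\le k}\max\Big\{b_l,\ \frac{\langle\mu,[r]\rangle-\mu_1-\dots-\mu_l}{\langle\mu,f\rangle}\Big\}. \tag{4}$$

Formula (4) takes $O(k\log k)$ operations. It corrects Algorithm 1 and Theorem 4.1 in the May 2024 version of Cheng and Basu [2024]. That algorithm reduces $r$ to a box and then shifts only one coordinate, which is insufficient for $k\ge3$. For $f=\frac12\mathbf 1$, $\mu=\frac13\mathbf 1$ and $r=(\frac12,\frac12,0)$ it returns $1$, whereas $\pi_{f,\mu}(r)=\psi_{f,\mu}(r)=\frac23$. Its output is always at least $\pi_{f,\mu}(r)$, so its cuts remain valid.

### 3.2 Computational complexity

**Theorem 3.2.** Let $Z>0$ and $t_j=c_j/Z$. Then $g(\mu)\ge Z$ if and only if

$$\sum_{i=1}^k\mu_i\,[r^j_i+t_j\bar f_i]\le t_j,\qquad j=1,\dots,n. \tag{5}$$

For rational data, one linear program therefore decides whether $g^*\ge Z$. Weights with $g(\mu)\ge(1-\varepsilon)g^*$ can be found in time polynomial in the input size and $\log(1/\varepsilon)$.

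If (1) lists all fractional rows and their negatives, Theorem 3.2 optimizes simultaneously over the subset of rows, their signs and their weights.

Tree size behaves differently, even for a training set of one instance. Suppose that (2) is generated from all fractional rows and added at the root, after which the algorithm branches on the variables $x_i$.

**Theorem 3.3.** For integer programs with a bounded LP relaxation and a unique optimal basis, it is NP-hard to distinguish between the following cases.

1. Some $\mu\in\Delta_k$ gives a tree with one node.
2. For every $\mu\in\Delta_k$ and every branching rule, the tree has more than $2^n$ leaves.

## 4 Worst-case comparison with GMI cuts

### 4.1 One round of cuts

**Theorem 4.1.** Let $k\ge2$, let $\mu\in\Delta_k$ be positive, and put

$$\rho=1+\Big(\sum_{i=1}^k\frac{\mu_if_i}{1-\mu_i}\Big)^{-1}.$$

If $y\ge0$ satisfies the $k$ GMI cuts, then $\rho y$ satisfies (2). For every such $f$ and $\mu$, some tableau has $g(\mu)=\rho\,g_{\rm round}$. Consequently,

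$$g^*\le g_{\rm all}\le\Big(1+\frac{k-1}{kf_{\min}}\Big)g_{\rm round},$$

and both inequalities can be tight when all $f_i$ are equal.

For half-integral right-hand sides, the entire family thus gains less than three times as much as one round of GMI cuts, however many rows it uses.

### 4.2 Sequences of cuts

The remaining factor can be recovered by a short sequence of split cuts.

**Theorem 4.2.** Suppose that (1) and $\mu$ are rational. Let $D$ be a common denominator of the coefficients of (2), and let $L=\lfloor\log_2(D/\langle\mu,f\rangle)\rfloor+1$. Then (2) can be derived from the LP relaxation of (1) by adding $O(kL^2(k+L))$ split cuts one after another. The derivation can be constructed in polynomial time.

Dash [2010] gave integer-infeasible systems for which every refutation by split cuts has exponential length. By Theorem 4.2, refutations of these systems by iterated cuts (2) have exponential encoding size, however the rows and weights are chosen.

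## 5 Comparison on random instances

### 5.1 Random tableaux

**Theorem 5.1.** Fix any $k,n,f$ and $c$, and let the fractional parts $[r^j_i]$ be independent and uniform on $[0,1)$.

1. The gains $g^*$ and $g_{\rm round}$ have the same distribution.
2. For all $Z>0$, $\Pr(g^*\ge eZ)\le\Pr(g_{\rm one}\ge Z)$. No smaller universal constant can replace $e$.
3. For all $Z>0$, $\Pr(g_{\rm all}>4eZ)\le\Pr(g_{\rm one}\ge Z)$.

In this model one optimally weighted inequality is worth exactly a full round of GMI cuts. Part 2 limits every instance-dependent rule for choosing $\mu$, including any neural network. The best constant in part 3 lies between $e$ and $4e$, and we do not determine it.

### 5.2 Random knapsack problems

Let $a_j$ be uniform on $[1,2]$ and $c_j$ uniform on $[0,1]$, all independent, and consider

$$\max\Big\{x_0+\sum_{j=1}^n(a_j-c_j)x_j:\ x_0+\sum_{j=1}^na_jx_j\le n+\tfrac12,\ x\in\mathbb Z_+^{n+1}\Big\}.$$

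The optimal tableau is the single row $x_0+\sum_ja_jx_j+s=n+\frac12$. The reduced costs are $c_j$ for $x_j$ and $1$ for the continuous slack $s$.

Multi-row cuts still apply. As in Cornuéjols et al. [2003], we multiply the row by integers. Odd multipliers $u=(u_1,\dots,u_k)$ give $k$ rows with $f=\frac12\mathbf 1$. The slack receives the coefficient $\psi_{f,\mu}(u)$, which is valid because $\pi_{f,\mu}(su)\le s\,\psi_{f,\mu}(u)$.

**Theorem 5.2.** Let $\hat g_{\rm one}$ be the largest decrease in the LP optimum obtained from one GMI cut of an odd multiple of the row. Let $\hat g^*$ be the supremum of the decrease obtained from one cut (2), over all $k$, all odd multipliers and all $\mu$. As $n\to\infty$, in probability,

$$\frac{n\,\hat g_{\rm one}}{\ln n}\to1,\qquad\frac{n\,\hat g^*}{\ln n}\to\frac{2}{\ln(2\pi)-\gamma-\frac12}=2.629\ldots,$$

where $\gamma$ is Euler's constant. Multipliers between $1$ and $n$ suffice to attain both limits.

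System (5) asks whether the convex hull of $k$ random points in a cube meets a given box. The denominator above is the exponent in the threshold of Dyer et al. [1992] for such a hull to fill the cube, and our proof uses their large deviation rate function.

## A Auxiliary lemmas

These lemmas are used only in Appendix D. The density on $[0,1)$ proportional to $e^{-\lambda x}$ has mean

$$m(\lambda)=\frac1\lambda-\frac1{e^\lambda-1},$$

which decreases from $\frac12$ to $0$ on $(0,\infty)$. Let $\lambda(t)$ be the inverse function for $0<t<\frac12$, and put $\lambda(t)=0$ for $t\ge\frac12$. Define

$$\Phi(t)=\int_t^\infty\lambda(s)\,ds,\qquad\phi_t(x)=\exp\big(\Phi(t)+\lambda(t)(t-x)\big).$$

**Lemma A.1.** Let $0<t<1$ and $m_t=\min\{t,\frac12\}$.

1. We have $t\lambda(t)\le1$ and $\Phi(t)\le\ln(1/t)$. As $t\to0$, $\Phi(t)=\ln\frac1{et}+o(1)$.
2. The function $\phi_t$ is a probability density on $[0,1)$ with mean $m_t$, second moment at most $2m_t^2$, and maximum at most $2/t$.
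3. $C:=\int_0^1\Phi(t)\,dt=\frac12\big(\ln(2\pi)-\gamma-\frac12\big)$.

*Proof.* For $t<\frac12$ and $\lambda=\lambda(t)$,

$$\Phi(t)=-\lambda t+\ln\frac{\lambda}{1-e^{-\lambda}},$$

because both sides tend to $0$ at $t=\frac12$ and have derivative $-\lambda(t)$. Hence $\phi_t$ is the normalized density and has mean $m_t$. Part 1 follows because $\lambda m(\lambda)$ is at most $1$ and tends to $1$ as $\lambda\to\infty$. Also $\phi_t(0)=\lambda/(1-e^{-\lambda})\le1+\lambda\le2/t$. For $t\ge\frac12$ we have $\phi_t=1$.

Let $X$ have density $\phi_t$. The law of $X-x$ given $X>x$ is that of $X$ given $X<1-x$. Thus $\mathbb E(X-x)_+\le m_t\Pr(X>x)$, and integration over $x$ gives $\mathbb EX^2/2\le m_t^2$.

Finally, Fubini's theorem gives $C=\int_0^{1/2}s\lambda(s)\,ds=\frac12\int_0^\infty m(\lambda)^2d\lambda$. The last integral equals $\ln(2\pi)-\gamma-\frac12$ [Finch and Sebah, 2009]. ∎

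**Lemma A.2.** Fix $\varepsilon,\delta>0$ and let $k\to\infty$. Let $N=O(\ln k)$, and let $t_1,\dots,t_N\in(0,1)$ satisfy $\min_jt_j\ge k^{-o(1)}$. Let $U$ be a random $k\times N$ matrix with independent columns and entries uniform on $[0,1)$. Assume that, for $i\ne i'$, the law of $U_{ij}$ given $U_{i'j}$ is uniform either on $[0,1)$ or on at least $k$ points equally spaced modulo $1$. Then each of the following holds with probability tending to $1$.

1. If $\sum_j\ln(1/t_j)\le(1-\varepsilon)\ln k$, some row $i$ has $U_{ij}\le t_j$ for all $j$.
2. If $\sum_j\Phi(t_j)\le(1-\varepsilon)\ln k$, some $\mu\in\Delta_k$ has $\sum_i\mu_iU_{ij}\le(1+\delta)t_j$ for all $j$.

*Proof.* An interval of length $\ell$ contains at most a fraction $\ell+1/k$ of such a set of equally spaced points. Integrating over superlevel sets, a nonnegative unimodal function $h$ has average at most $\int h+\|h\|_\infty/k$ on these points. Let $F(x)=\prod_jF_j(x_j)$, where each $F_j$ is a unimodal density bounded by $4/t_j^2$. Distinct rows then satisfy

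$$\mathbb E\,F(U_i)F(U_{i'})\le\prod_j\Big(1+\frac4{kt_j^2}\Big)\le1+k^{-1+o(1)}. \tag{6}$$

For part 1, let $F_j$ be the uniform density on $[0,t_j]$. Then $\frac1k\sum_iF(U_i)$ has mean $1$ and variance at most $k^{-\varepsilon}+k^{-1+o(1)}$. It is therefore positive with probability tending to $1$.

For part 2, let $Q$ be the law with density $W(x)=\prod_j\phi_{t_j}(x_j)$, and let $E=\{W\le k^{1-\varepsilon/2}\}$. Under $Q$, the variables $X_j=\lambda(t_j)x_j$ are independent and nonnegative, with second moments at most $2$. Furthermore,

$$\ln W-\sum_j\Phi(t_j)=\sum_j(\mathbb E_QX_j-X_j).$$

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the right side has moment generating function at most $e^{s^2N}$ for $s\ge0$. Markov's inequality gives

$$Q(E^c)\le\exp\big(-(\varepsilon\ln k)^2/(16N)\big)=k^{-\Omega(1)}.$$

Put $V_i=W(U_i)$ if $U_i\in E$, and $V_i=0$ otherwise. Let $\chi$ be one of the $N+1$ functions $1$ and $x_j/m_{t_j}$, so that $\mathbb E_Q\chi=1$ and $\mathbb E_Q\chi^2\le2$. Put $S_\chi=\frac1k\sum_iV_i\chi(U_i)$. Cauchy–Schwarz and (6) with $F=W\chi$ give

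$$\mathbb ES_\chi\ge1-\sqrt{2Q(E^c)},\qquad\mathbb ES_\chi^2\le2k^{-\varepsilon/2}+1+k^{-1+o(1)}.$$

Hence $\mathbb E(S_\chi-1)^2\le k^{-\Omega(1)}$. By a union bound, all $N+1$ sums are $1+o(1)$ with probability tending to $1$. Take $\mu_i=V_i/\sum_lV_l$. ∎

## B Proofs for results in Section 3

*Proof of Proposition 3.1.* Let $q=\langle\mu,f\rangle$ and $v=r+d+t\bar f$. The inequality $\psi_{f,\mu}(r+d)\le t$ says that $v\ge0$ and $\langle\mu,v\rangle\le tq+t(1-q)=t$. As $d$ ranges over $\mathbb Z^k$, the coordinatewise smallest nonnegative $v$ is $[r+t\bar f]$. So the right side of (3) holds exactly when some $d$ has $\psi_{f,\mu}(r+d)\le t$.

The set of such $t$ contains $1$ and no negative number. It contains its infimum, because the fractional part is right-continuous and $\bar f>0$. This proves attainment and (3).

For $t\in[0,1]$, the number $[r_i+t\bar f_i]$ equals $[r_i]+t\bar f_i$, less $1$ if $b_i\le t$. Thus (3) becomes

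$$\langle\mu,[r]\rangle-\sum_{i\ge1:\,b_i\le t}\mu_i\le tq.$$

This holds exactly when the right side of (4), which is nonnegative, is at most $t$. ∎

*Proof of Theorem 3.2.* We have $g(\mu)\ge Z$ exactly when $\pi_{f,\mu}(r^j)\le t_j$ for all $j$, which is (5) by (3). The superlevel sets of $g$ are therefore closed, so $g^*$ is attained.

By Theorem 4.1, $g^*$ lies between $g_{\rm one}$ and $(1+1/f_{\min})g_{\rm round}$. These are positive rationals computable in polynomial time. Bisection on $Z$ completes the proof. ∎

*Proof of Theorem 3.3.* We reduce from deciding whether a graph on $\{1,\dots,k\}$ has a vertex cover of size $K$, where $1\le K\le k$. Let $v^1,\dots,v^p$ consist of $4Ke^i$ for each vertex $i$ and $2\cdot\mathbf 1-2K(e^i+e^{i'})$ for each edge $ii'$. Write $\operatorname{clip}(x)=\min\{1,\max\{0,x\}\}$ and

$$\sigma(\mu)=\sum_{j\le p}\operatorname{clip}\langle\mu,v^j\rangle.$$

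If $\mu$ is uniform on a cover of size $K$, then $\sigma(\mu)=K$. For arbitrary $\mu$, let $S=\{i:\mu_i\ge1/(4K)\}$. Every vertex of $S$ and every edge missing $S$ contributes $1$ to $\sigma(\mu)$. Adding one endpoint of each such edge to $S$ gives a cover. So if there is no cover of size $K$, then $\sigma\ge K+1$ on all of $\Delta_k$.

**The instance.** Put $D=40K(p+k)$, and $v^{p+i}=e^i/D$ for $i\le k$. The variables are $x=(z,\xi,w)\in\mathbb Z_+^k\times\mathbb Z_+^p\times\mathbb Z_+$, so $n=k+p+1$. Define affine functions of $x$ with integer coefficients by

$$y_j=1+w-\xi_j\quad(j\le p),\qquad y_{p+i}=D^2(1+w-z_i)+D-D\sum_{j\le p}v^j_iy_j\quad(i\le k).$$

Minimize $w+\sum_jy_j$ subject to $y_j\ge0$, $(2K+1)y_j\le2$ and $w\le2^n$.

The map $x\mapsto(y,w)$ is an affine bijection, and

$$z+\frac1D\sum_{j=1}^{p+k}v^jy_j-w\mathbf 1=\Big(1+\frac1D\Big)\mathbf 1. \tag{7}$$

On the box $[0,\frac2{2K+1}]^{p+k}\times[0,2^n]$ we have $z>0$ and $\xi>0$, so this box is the LP region. Its unique optimum $(y,w)=0$ is nondegenerate. The nonbasic variables are $w$ and the slacks $y_j$. The fractional rows are exactly (7), with $f=\mathbf 1/D$. There is no integer solution, since integrality forces $y=0$ and then contradicts (7).

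**The cut.** Let $\delta=8K/D$. All entries of $v^j$ have absolute value at most $4K$. For $t\in[\delta,1-\delta]$, every number $v_i^j/D+t(1-1/D)$ therefore lies in $[0,1)$, and (3) reduces to

$$\pi_{f,\mu}(v^j/D)\le t\iff\langle\mu,v^j\rangle\le t.$$

It follows that $\pi_j:=\pi_{f,\mu}(v^j/D)$ is within $\delta$ of $\operatorname{clip}\langle\mu,v^j\rangle$. Hence

$$\Big|\sum_{j=1}^{p+k}\pi_j-\sigma(\mu)\Big|\le(p+k)\delta+\frac1D<\frac12.$$

The coefficient of $w$ in the cut is $0$. So the LP with the cut is feasible exactly when $\sum_j\pi_j\ge K+\frac12$. If a cover of size $K$ exists, some cut makes the root infeasible.

**The tree.** Otherwise, let $\bar x$ be the point with $w=0$ and all $y_j=2/(2K+1)$. Moving along $\mathbf 1$ leaves $y$ unchanged, so $\bar x+h\mathbf 1$ is LP feasible and satisfies every cut (2) for $0\le h\le2^n$.

The leaves of a finished tree are boxes that cover $\mathbb Z^n$. Since there is no integer solution, they all miss this segment. A box containing $\lfloor\bar x\rfloor+h\mathbf 1$ and $\lfloor\bar x\rfloor+h'\mathbf 1$ for integers $h<h'$ contains $\bar x+h\mathbf 1$. The points $\lfloor\bar x\rfloor+h\mathbf 1$, $h=0,\dots,2^n$, therefore lie in distinct leaves. ∎

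## C Proofs for results in Section 4

*Proof of Theorem 4.1.* Put $\omega_i=\mu_if_i/(1-\mu_i)$ and $\nu_i=\omega_i/\sum_l\omega_l$, so that $\nu_i/\omega_i=\rho-1$. Let $h_i(r)=\max\{r_i/f_i,-r_i/\bar f_i\}$.

The simplex $\{\psi_{f,\mu}\le1\}$ has vertices $-\bar f$ and $p^l=e^l/\mu_l-\bar f$. We have $h_i(-\bar f)=1$, $h_i(p^l)=1$ for $l\ne i$, and $h_i(p^i)=1+1/\omega_i$. Thus the sublinear function $\sum_i\nu_ih_i$ is at most $\rho$ at every vertex, and so it is at most $\rho\,\psi_{f,\mu}$ everywhere. Since $\mathsf{GMI}_{f_i}(r_i)\le h_i(r+d)$ for all $d\in\mathbb Z^k$,

$$\sum_i\nu_i\,\mathsf{GMI}_{f_i}(r_i)\le\rho\,\pi_{f,\mu}(r).$$

This proves the first claim.

For tightness, take $n=k$, $r^l=\varepsilon p^l$ and $c_l=\varepsilon$. Choose $\varepsilon>0$ so small that $r^l_i\in[-\bar f_i,f_i]$ for all $i,l$, which makes the GMI coefficients equal to $\varepsilon h_i(p^l)$. The point $y=\nu/(\varepsilon\rho)$ satisfies every GMI cut with equality and costs $1/\rho$. Also $\pi_{f,\mu}(r^l)\le\varepsilon$, so $g(\mu)\ge1\ge\rho\,g_{\rm round}$. The first claim gives the reverse inequality.

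Finally, suppose that $\mu$ has $l\ge2$ positive entries, and delete the other rows. Jensen's inequality gives $\sum_i\mu_i/(1-\mu_i)\ge l/(l-1)\ge k/(k-1)$. Hence $\rho\le1+(k-1)/(kf_{\min})$, with equality for $\mu=\mathbf 1/k$ and equal $f_i$. For $l=1$ the cut is itself a GMI cut. ∎

The next proof shrinks the maximum violation repeatedly and rounds at the end, as do Bhardwaj and Narayanan [2026a]. To shrink it at a rate polynomial in $k$, we halve a vector of multipliers repeatedly, in the spirit of the bit scaling of Eisenbrand and Schulz [2003].

*Proof of Theorem 4.2.* Write $\pi_j=\pi_{f,\mu}(r^j)$, $q=\langle\mu,f\rangle$ and $\theta=1-\sum_j\pi_jy_j$. We must derive $\theta\le0$.

Let $d^j=-\lfloor r^j+\pi_j\bar f\rfloor$. By the proof of Proposition 3.1, $\psi_{f,\mu}(r^j+d^j)\le\pi_j$. The vector $w=z-\sum_jd^jy_j$ has integer coefficients in $(z,y)$, and it equals $f-\sum_j(r^j+d^j)y_j$ on the LP relaxation. The relaxation therefore satisfies

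$$\theta\le1,\qquad w_i\le1-\bar f_i\theta\quad(i\le k),\qquad\langle\mu,w\rangle\ge q\theta. \tag{8}$$

Suppose that we have derived $\theta\le\eta$, where $1/D\le\eta\le1$. Put $v=1-\theta/\eta\ge0$. One phase consists of two steps.

**Step 1.** Each inequality $w_i\le v$ is a split cut. If $w_i\le0$, it follows from $v\ge0$. If $w_i\ge1$, then (8) gives $\theta\le0$, so $w_i\le1-\bar f_i\theta\le1-\theta/\eta$. Add these $k$ cuts.

**Step 2.** Suppose that $\langle\lambda,w\rangle+Bv\ge1$ has been derived, with $\lambda\in\mathbb R^k_+$ and $B\ge0$. Let $\lambda'=\lfloor\lambda/2\rfloor$. We claim that

$$\langle\lambda',w\rangle+(B+2k)v\ge1$$

is a split cut. It clearly holds if $\langle\lambda',w\rangle\ge1$. If $\langle\lambda',w\rangle\le0$, then Step 1 and $\lambda-2\lambda'\in[0,2)^k$ give

$$1\le2\langle\lambda',w\rangle+\langle\lambda-2\lambda',w\rangle+Bv\le\langle\lambda',w\rangle+(B+2k)v.$$

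The last inequality of (8) lets us start with $\lambda=\mu/(q\eta)$ and $B=1$. The entries of this $\lambda$ are at most $D/q<2^L$. After $L$ halvings we have $\lambda=0$, and hence $(1+2kL)v\ge1$. So $k+L$ cuts yield

$$\theta\le\Big(1-\frac1{1+2kL}\Big)\eta.$$

Starting from $\eta=1$, at most $(1+2kL)\ln D+1=O(kL^2)$ phases bring the bound below $1/D$. The function $D\theta$ has integer coefficients and the side $D\theta\ge1$ is now empty. Thus $\theta\le0$ is a split cut. Every $\eta$ is a power of $2kL/(1+2kL)$ with exponent $O(kL^2)$, so all numbers have polynomial size. ∎

## D Proofs for results in Section 5

*Proof of Theorem 5.1.* Put $t_j=c_j/Z$.

**Part 1.** By LP duality, $g_{\rm round}\ge Z$ exactly when some $\mu\in\Delta_k$ satisfies $\sum_i\mu_i\mathsf{GMI}_{f_i}(r^j_i)\le t_j$ for all $j$. The entries $\mathsf{GMI}_{f_i}(r^j_i)$ are independent and uniform on $[0,1]$. So are the entries $[r^j_i+t_j\bar f_i]$ of (5). The two systems are therefore feasible with the same probability, for every $Z$.

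**Part 2.** Let $J=\{j:t_j<1\}$, $N=|J|$ and $p=\prod_{j\in J}t_j$. Then

$$\Pr(g_{\rm one}\ge Z)=1-(1-p)^k,$$

and we may assume $N\ge1$. For $\kappa>0$, put $y_j=\kappa/(Nt_j)$ on $J$ and $y_j=0$ elsewhere, so that $\langle c,y\rangle=\kappa Z$. The simplex $\Sigma=\{x\in\mathbb R^J_+:\sum_{j\in J}y_jx_j\le1\}$ has volume

$$\frac{p\,(N/\kappa)^N}{N!}\le p\,(e/\kappa)^N.$$

Take $\kappa=e$ and $U_{ij}=[r^j_i+t_j\bar f_i/e]$. If $g^*\ge eZ$, some $\mu$ has $\sum_i\mu_iU_{ij}\le t_j/e$ for all $j$. Multiplying by $y_j$ and summing shows that some row $(U_{ij})_{j\in J}$ lies in $\Sigma$. The rows do so independently, each with probability at most $p$. This proves the inequality.

For optimality, let $0<\kappa<e$ and choose $\delta>0$ with $(1+\delta)\kappa<e$. By Lemma A.1, a sufficiently large constant $Z$ makes $t=1/((1+\delta)\kappa Z)$ satisfy $\Phi(t)<\ln Z$. Choose $\beta$ strictly between these two values. Take $c=\mathbf 1$ and $k=\lceil e^{\beta n}\rceil$, and let $n\to\infty$. Then $\Pr(g_{\rm one}\ge Z)\le kZ^{-n}\to0$. Lemma A.2(2), applied with all thresholds equal to $t$ to the matrix of (5) for the target $\kappa Z$, gives $\Pr(g^*\ge\kappa Z)\to1$.

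**Part 3.** Define $y$ and $\Sigma$ as above with $\kappa=4e$. If $g_{\rm all}>4eZ$, then $y$ violates (2) for some $\mu$. The vector $s=(\pi_{f,\mu}(r^j))_{j\in J}$ then lies in $\Sigma$.

Apply (3) with $t=s_j$, multiply by $y_j$, and sum. This shows that some row $i$ has $([r^j_i+s_j\bar f_i])_{j\in J}\in\Sigma$. Modulo $\mathbb Z^J$, the vector $(r^j_i)_{j\in J}$ thus belongs to

$$\Sigma-\bar f_i\Sigma\subseteq\Big\{x:\sum_{j\in J}y_j|x_j|\le2\Big\}.$$

The last set does not depend on $\mu$, and its volume is $4^N\operatorname{vol}\Sigma\le p$. Independence of the rows finishes the proof. ∎

*Proof of Theorem 5.2.* We first prove the limits for the gains. Fix $\beta>0$, and put $Z=\beta\ln n/n$ and $t_j=c_j/Z$. Consider

$$N=|\{j:t_j<1\}|,\qquad G=\sum_{j:\,t_j<1}\ln(1/t_j),\qquad H=\sum_j\Phi(t_j).$$

These are sums of independent variables. By Lemma A.1, their means are $\beta\ln n$, $\beta\ln n$ and $C\beta\ln n$, and their variances are $O(\ln n)$. With probability tending to $1$, each is $1+o(1)$ times its mean and $\min_jc_j\ge1/(n\ln n)$. Condition on such costs.

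A cut has gain at least $Z$ exactly when

$$\sum_i\mu_i[u_ia_j+t_j/2]\le t_j\ \ \text{for all }j,\qquad 2\max\{\langle\mu,u\rangle,-\min_iu_i\}\le1/Z. \tag{9}$$

For each fixed multiplier, the bracketed terms are independent and uniform.

**Upper bounds.** For a GMI cut, the second condition leaves at most $1/Z$ multipliers. Each satisfies the first condition with probability $e^{-G}$. The total probability is at most $n^{1-\beta+o(1)}$, which tends to $0$ if $\beta>1$.

For a general cut, the second condition gives $|u_i|\le u_i+1/Z$, and hence $\sum_i\mu_iZ|u_i|\le\frac32$. Add to this the first inequalities of (9), multiplied by $\lambda(t_j)$. By averaging, some odd integer $v$ among the multipliers satisfies

$$\sum_j\lambda(t_j)\big(t_j-[va_j+t_j/2]\big)\ge Z|v|-\tfrac32.$$

Equivalently, $\prod_j\phi_{t_j}([va_j+t_j/2])\ge e^{H+Z|v|-3/2}$. For fixed $v$ this product has mean $1$. Markov's inequality bounds the probability that any such $v$ exists by

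$$e^{3/2-H}\sum_{v\text{ odd}}e^{-Z|v|}=\frac{e^{3/2-H}}{\sinh Z}\le n^{1-C\beta+o(1)}.$$

This tends to $0$ if $\beta>1/C$.

**Lower bounds.** Let the multipliers be the primes in $[P,2P]$, where $P=n/\ln^2n$. By the prime number theorem, their number satisfies $k=n^{1-o(1)}$ and $k\le P$. The second condition of (9) holds for all $\mu$, since $4P\le1/Z$ for large $n$.

Put $U_{ij}=[u_ia_j+t_j/2]$. Given $U_{i'j}$, the value $[a_j]$ is uniform on $u_{i'}\ge k$ equally spaced points. Multiplication by a different prime $u_i$ maps these bijectively onto another such set. Thus $U$ meets the assumption of Lemma A.2. We also have $N=O(\ln k)$ and $\min_jt_j=\Omega(1/\ln^2n)$. Columns with $t_j\ge1$ satisfy (9) automatically.

If $\beta<1$, Lemma A.2(1) gives a GMI cut of gain at least $Z$. If $\beta<1/C$, choose $\delta>0$ with $(1+\delta)\beta<1/C$. The estimates for $N$ and $H$ also hold with $(1+\delta)\beta$ in place of $\beta$. Lemma A.2(2), applied to those thresholds $t_j/(1+\delta)$ that are below $1$, then gives weights satisfying (9). The two limits for the gains are therefore $1$ and $1/C$.

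**From gains to LP values.** By the upper bounds, with probability tending to $1$ every cut has gain $O(\ln n/n)$. The minimum defining its gain is attained at a point with a single nonzero nonbasic variable, whose value is $O(\ln^2n)$ because $\min_jc_j\ge1/(n\ln n)$. At this point $x_0\ge n-O(\ln^2n)>0$, so it is LP feasible. The gain of every cut thus equals the decrease in the LP optimum. ∎
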